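# Sharp universal bounds on structure recovery by the prediction-tuned Lasso in Gaussian graphical models

Claude

*Autonomous unpublished manuscript*

## Abstract

Tuning the Lasso for prediction is known to spoil structure learning in special families of Gaussian models, such as those that are very sparse and well conditioned. We ask how well it can do in the most favorable Gaussian model. For any node with a neighbor and a non-neighbor, we prove that the prediction oracle recovers the signed neighborhood with probability at most $3/4$. This holds in every dimension, for every covariance matrix, and for every sample size exceeding the degree. It also holds for hold-out validation and for all local minima of the error. The constant is sharp, and approaching it requires a condition number at least of the order of the sample size, provided the sample size is at least twice the degree. For directed acyclic graphs with a known ordering and $d$ nontrivial parent sets, the sharp bound is $1/2+2^{-d-1}$, which does not vanish as the graph grows. For non-Gaussian covariates, no bound below one is possible.

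## 1 Introduction

A graph estimated with the Lasso depends on a penalty, and the penalty is usually chosen to make prediction error small. The ideal version of this rule is the *prediction oracle*, which minimizes the true risk along the Lasso path. Meinshausen and Bühlmann [9] showed that the oracle selects the wrong neighborhood in a large graph with one edge. Lyu, Tai, Kolar and Aragam [8] extended this to a node with $s$ neighbors among $p$ Gaussian variables. With $n$ samples and covariance $\Sigma$, they bound the probability of exact recovery by
$$
O\Big(2^s\big(p^{-\Omega(1/\kappa(\Sigma))}+sp\,e^{-\Omega(n/(s^2\kappa(\Sigma)^6))}\big)\Big), \tag{1}
$$
where $\kappa(\cdot)$ is the condition number.

This bound is informative only when $s\kappa(\Sigma)\lesssim\log p$ and $n\gtrsim s^2\kappa(\Sigma)^6\log p$. It leaves open whether some other sequence of Gaussian models makes the oracle consistent. We therefore ask for the largest recovery probability over *all* Gaussian models. The answer is:

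> *The prediction oracle finds a nontrivial signed neighborhood at most three times in four, and no smaller constant is valid.*

A symmetry argument suggests $1/2$, because shrinking the coefficients of the true neighbors improves prediction only half of the time. That argument misses minima at the knots of the path. Knots appear in [8] as a second case to be ruled out. In ill-conditioned models they contribute a further $1/4$, and the main step of this paper is to show that they never contribute more.

**Contributions.**

1. We prove the bound $3/4$ for the oracle and for hold-out validation, with no assumption on the covariance (Theorem 1). For the oracle, a condition on signal strength transfers it to unsigned recovery (Theorem 4).
2. We prove a second bound, $1/2+C\sqrt{\kappa/n}$, and show that both bounds are sharp (Theorems 2 and 3).
3. We determine the optimal constants for undirected and directed acyclic graphs (Theorems 5 and 6).
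4. We show that the oracle can succeed with probability close to one on non-Gaussian data (Theorem 7).

## 2 Gaussian graphical models and signed structure

Let $X\sim\mathcal N(0,\Sigma)$ in $\mathbb R^p$, with $\Sigma\succ0$. The graph of $X$ joins $i$ and $j$ when $(\Sigma^{-1})_{ij}\ne0$. Equivalently, $X_i$ has a nonzero coefficient in the regression of $X_j$ on all other variables [5].

The sign of this coefficient is the sign of the partial correlation. The *signed neighborhood* of a node records its neighbors together with these signs. Recovering it is the usual notion of success in the theory of Lasso selection [13, 14]. The results of [8, 9] concern the unsigned neighborhood, and Theorem 4 connects the two.

## 3 Related work

Leng, Lin and Wahba [6] proved that the prediction-tuned Lasso selects the right model with probability bounded away from one, for orthogonal designs and for two predictors. For an orthonormal design with one signal, Flynn, Hurvich and Simonoff [3] computed the probability that irrelevant predictors worsen the optimal loss. The symmetry argument behind the first half of our bound goes back to [6, 9].

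The closest work is [8], from which we take the distinction between smooth minima and minima at knots. Where (1) tends to zero it is stronger than our bounds. Ours hold without its restrictions and are optimal as uniform statements.

For data-driven tuning, Choudhury and Das [1] prove selection inconsistency of $K$-fold cross-validation in fixed dimension. Lyu, Kolar and Aragam [7] show that approximate cross-validation alone does not recover a graph consistently. Other negative results apply when the irrepresentable condition fails [13, 14] or when sparsity is linear [10]. We know of no earlier bound that covers all Gaussian designs.

Our form of the optimality conditions is the one used by Wainwright [13]. The key probabilistic step is an instance of the size bias seen by a Gaussian process at a level crossing [4]. Taylor, Loftus and Tibshirani [11] used this principle, through the Kac–Rice formula, for inference at the first knot of a regularization path.

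## 4 Main results

### 4.1 Neighborhood selection

We take $X_p$ as the target. Let $\Gamma$ be the covariance of $X_{-p}=(X_1,\dots,X_{p-1})$, and let $\kappa=\kappa(\Gamma)\le\kappa(\Sigma)$. Write
$$X_p=\theta^{*\top}X_{-p}+\varepsilon,$$
where $\varepsilon\sim\mathcal N(0,\sigma^2)$ is independent of $X_{-p}$. The neighborhood is $S=\operatorname{supp}\theta^*$, and $s=|S|$. **We assume $1\le s\le p-2$**, so that there is something to select and something to exclude.

Given $n$ independent observations with columns $\mathbf X_1,\dots,\mathbf X_p$, the Lasso is
$$\hat\theta^\lambda=\arg\min_\theta\ \tfrac12\Big\|\mathbf X_p-\sum_{j<p}\theta_j\mathbf X_j\Big\|^2+\lambda\|\theta\|_1 .$$
Omitting the usual factor $1/n$ only relabels the path. Almost surely, the solution is unique for all $\lambda>0$, is continuous and piecewise linear in $\lambda$, and converges as $\lambda\downarrow0$ to a least-squares solution $\hat\theta^0$ [12].

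Let $R_m(\theta)$ be the mean squared prediction error on $m$ further independent observations, and let $R_\infty(\theta)$ be the population risk. The *oracle penalty* $\lambda_*$ is the smallest global minimizer of $R_\infty(\hat\theta^\lambda)$ over $\lambda\ge0$. With $\operatorname{sign}0=0$, define the events
$$
\begin{aligned}
\mathcal S_*&=\{\operatorname{sign}\hat\theta^{\lambda_*}=\operatorname{sign}\theta^*\},\\
\mathcal S_m&=\{\operatorname{sign}\hat\theta^{\lambda}=\operatorname{sign}\theta^*\text{ at some local minimizer of }\lambda\mapsto R_m(\hat\theta^\lambda)\}.
\end{aligned}
$$
Note that $\mathcal S_*\subseteq\mathcal S_\infty$. Below, $C$ and $c$ are positive universal constants and $\Phi$ is the standard normal distribution function.

### 4.2 Universal bounds

**Theorem 1.** *For every $\Sigma\succ0$, every $n>s$ and every $m\in\{1,2,\dots,\infty\}$,*
$$\Pr(\mathcal S_m)\le\tfrac34 .$$

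The probability can exceed $1/2$ appreciably only in ill-conditioned models.

**Theorem 2.** *For every $\Sigma\succ0$ and every $n\ge2s$,*
$$\Pr(\mathcal S_\infty)\le\tfrac12+C\sqrt{\kappa/n}.$$

Neither bound involves $p$ or the signal strength. The next result shows that both are sharp, already for the global minimizer.

**Theorem 3.** *Fix $p$ and $s$. Let $\Gamma=\operatorname{diag}(I_s,\kappa^{-1}I_{p-1-s})$ and $X_p=X_1+\dots+X_s+\varepsilon$, with $\sigma=1$. If $n\to\infty$ and $\sqrt{n/\kappa}\to\alpha\in[0,\infty)$, then*
$$\Pr(\mathcal S_*)\to\tfrac12+\tfrac12\,\mathbb E\,\Phi\big(-\alpha\sqrt s\,|O_1|\big),$$
*where $O$ is uniform on the unit sphere of $\mathbb R^s$. For $s\ge2$, the limit $3/4$ is also attained by models in which $\Gamma$ has unit diagonal.*

At $\alpha=0$ the limit is $3/4$. For $s\ge2$ and $\alpha\ge1$ it is at least $1/2+c/\alpha$, because $\Pr(\sqrt s|O_1|\le1/\alpha)\ge c/\alpha$. So the order $\sqrt{\kappa/n}$ in Theorem 2 cannot be improved.

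For unsigned recovery, let $\rho$ be the smallest absolute partial correlation between $X_p$ and a neighbor, given the other neighbors.

**Theorem 4.** *If $n\rho^2\ge C(s+\log p)$, then for every $\Sigma\succ0$,*
$$\Pr(\operatorname{supp}\hat\theta^{\lambda_*}=S)\le\min\Big\{\tfrac34,\ \tfrac12+C\sqrt{\kappa/n}\Big\}+Ce^{-cn\rho^2}.$$
*If $s=1$ and $n\ge2$, this probability is at most $3/4$ whatever the value of $\rho$.*

## 5 Application to graphical models

In this section each node is tuned by its own oracle.

### 5.1 Undirected graphs

Let the columns of $\Omega$ be the population coefficients of the $p$ nodewise regressions. Let $\hat\Omega$ be the corresponding matrix of estimates, before any symmetrization.

**Theorem 5.** *If the graph is neither empty nor complete and $n$ exceeds its maximum degree, then*
$$\Pr(\operatorname{sign}\hat\Omega=\operatorname{sign}\Omega)\le\tfrac34 .$$
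*The constant is optimal, already for $p=3$.*

### 5.2 Directed acyclic graphs

Let $X_j=\sum_{i<j}\beta_{ij}X_i+\varepsilon_j$, with independent, centered, nondegenerate Gaussian errors. The ordering is known, and $\hat\beta$ is obtained by regressing each node on its predecessors. Call a node *nontrivial* if its predecessors include both a parent and a non-parent.

**Theorem 6.** *If there are $d\ge1$ nontrivial nodes and $n$ exceeds the maximum in-degree, then*
$$\Pr(\operatorname{sign}\hat\beta=\operatorname{sign}\beta)\le\tfrac12+2^{-d-1}.$$
*For every $d$, the right side is the supremum over all such models and sample sizes.*

Since the errors are independent, one might expect a bound like $(3/4)^d$. However, one sampling fluctuation among the early variables can create a minimum at a knot for all later nodes at once.

## 6 Proof overview

We outline the proof of Theorem 1. Complete proofs are in the appendices.

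The estimates with correct signs lie on a line that does not depend on the non-neighbors. Along this line the error is a convex quadratic $f(\lambda)$. The path can follow the line only down to a positive penalty, at which a non-neighbor enters.

**Case I: $f'(0)<0$.** Some shrinkage helps, and a smooth minimum with correct signs is possible. Reversing the noise reverses $f'(0)$, so this case has probability $1/2$.

**Case II: $f'(0)\ge0$.** The error decreases along the line as the penalty decreases. A minimum with correct signs must then be the knot where the non-neighbor enters, and its entry must turn the error upward. That variable has been selected from arbitrarily many correlated candidates, so its column is no longer Gaussian.

We find its conditional law exactly. The penalty at which a column enters depends on its projection onto a plane, and the level sets of this penalty are rays from a single point. In polar coordinates $(t,\varphi)$ about that point, being selected constrains only $\varphi$. The radius keeps a density proportional to $t\,e^{-(t-\mu)^2/2}$. A minimum requires $t-\mu$ to lie below an independent centered Gaussian. The factor $t$ works against this, so the conditional probability is at most $1/2$.

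The two cases give $\frac12+\frac12\cdot\frac12=\frac34$.

## 7 Beyond Gaussian data

Lyu et al. [8] ask about extensions to non-Gaussian models. Theorem 1 allows non-Gaussian noise and neighbors, as noted at the end of Appendix A. It does not allow arbitrary covariates, and it also fails if prediction error is replaced by estimation error.

**Theorem 7.** *Let $\delta>0$. For every sufficiently large $p$ and every $n\ge n_0(p,\delta)$, the following hold.*

*(a) In some Gaussian star graph, the penalty minimizing $\|\hat\theta^\lambda-\theta^*\|_2$ recovers the signed neighborhood of a leaf with probability at least $1-\delta$.*

*(b) There is a mixture of two centered Gaussian laws for $X_{-p}$, with covariance exactly $I$, such that $\Pr(\mathcal S_*)\ge1-\delta$ when $X_p=X_1+\varepsilon$ and $\varepsilon\sim\mathcal N(0,1)$ is independent of $X_{-p}$.*

The laws depend on $n$. For Gaussian data with the covariance in (b), the bound (1) is close to zero for large $p$ and $n$. Thus neither (1) nor Theorem 1 follows from second moments alone.

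## 8 Conclusion

In every Gaussian model, the prediction oracle misses a nontrivial signed neighborhood with probability at least $1/4$, once the sample size exceeds the degree. The best models for it are nearly singular, and there it succeeds partly by stopping exactly at a knot.

Three settings are not covered. We do not know whether the condition on $\rho$ can be removed from Theorem 4 when $s\ge2$. We have not treated a penalty shared by all nodes. Finally, we make no claim about $K$-fold cross-validation, whose final fit reuses the validation data.

## References

[1] M. Choudhury and D. Das. Asymptotic theory of $K$-fold cross-validation in Lasso and the validity of bootstrap. arXiv:2507.12457, 2025.

[2] K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.

[3] C. Flynn, C. Hurvich and J. Simonoff. On the sensitivity of the Lasso to the number of predictor variables. *Statist. Sci.* 32, 2017.

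[4] M. Kac and D. Slepian. Large excursions of Gaussian processes. *Ann. Math. Statist.* 30, 1959.

[5] S. Lauritzen. *Graphical Models*. Oxford University Press, 1996.

[6] C. Leng, Y. Lin and G. Wahba. A note on the Lasso and related procedures in model selection. *Statist. Sinica* 16, 2006.

[7] Z. Lyu, M. Kolar and B. Aragam. Fast and consistent structure learning in graphical models via approximate cross-validation. arXiv:2611.30822, 2026.

[8] Z. Lyu, W. M. Tai, M. Kolar and B. Aragam. Inconsistency of cross-validation for structure learning in Gaussian graphical models. *AISTATS*, 2024. arXiv:2312.17047.

[9] N. Meinshausen and P. Bühlmann. High-dimensional graphs and variable selection with the Lasso. *Ann. Statist.* 34, 2006.

[10] W. Su, M. Bogdan and E. Candès. False discoveries occur early on the Lasso path. *Ann. Statist.* 45, 2017.

[11] J. Taylor, J. Loftus and R. J. Tibshirani. Inference in adaptive regression via the Kac–Rice formula. *Ann. Statist.* 44, 2016.

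[12] R. J. Tibshirani. The Lasso problem and uniqueness. *Electron. J. Stat.* 7, 2013.

[13] M. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory* 55, 2009.

[14] P. Zhao and B. Yu. On model selection consistency of Lasso. *J. Mach. Learn. Res.* 7, 2006.

## Appendix A. Proof of Theorem 1

We ignore null events throughout. The lemmas are proved in Appendix D.

**Coordinates.** Let $N=\{1,\dots,p-1\}\setminus S$ and $q=\operatorname{sign}\theta^*_S$. Write $X_N=B^\top X_S+Z$, where $Z\sim\mathcal N(0,\Lambda)$, $\Lambda\succ0$, and $X_S,Z,\varepsilon$ are independent. Let $A\in\mathbb R^{n\times s}$, $\mathbf Z$ and $\boldsymbol\varepsilon$ hold the training values of $X_S$, $Z$ and $\varepsilon$. Primes denote validation values, which are absent when $m=\infty$. Set
$$
\begin{gathered}
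G=A^\top A,\qquad \Pi=AG^{-1}A^\top,\qquad \Pi^\perp=I_n-\Pi,\qquad b=B^\top q,\\
r=\Pi^\perp\boldsymbol\varepsilon,\qquad v=AG^{-1}q,\qquad u_\lambda=G^{-1}(A^\top\boldsymbol\varepsilon-\lambda q).
\end{gathered}
$$
The vectors $r$ and $v$ are orthogonal, and both are nonzero because $n>s\ge1$.

We describe $\theta$ by $\eta=\theta_N$ and $u=\theta_S-\theta_S^*+B\eta$. The training residual is then $\boldsymbol\varepsilon-Au-\mathbf Z\eta$. With $\|u\|_S^2=u^\top\Gamma_{SS}u$,
$$R_\infty=\sigma^2+\|u\|_S^2+\eta^\top\Lambda\eta,\qquad R_m=\tfrac1m\|\boldsymbol\varepsilon'-A'u-\mathbf Z'\eta\|^2 .$$

**Optimality conditions.** For a signed non-neighbor $k=(j,\omega)\in N\times\{\pm1\}$, put
$$z_k=\omega\mathbf Z_j,\qquad \tau_k^2=\Lambda_{jj},\qquad a_k=1-\omega b_j,\qquad D_k=a_k-z_k^\top v .$$
Suppose $\operatorname{sign}\theta_S=q$. The Karush–Kuhn–Tucker conditions on $S$ are
$$u=u_\lambda-G^{-1}A^\top\mathbf Z\eta. \tag{2}$$
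They make the residual equal to $r+\lambda v-\Pi^\perp\mathbf Z\eta$. The conditions on $N$ then become
$$z_k^\top(r-\Pi^\perp\mathbf Z\eta)\le\lambda D_k\quad\text{for all }k,\text{ with equality if }\omega\eta_j>0. \tag{3}$$
Hence $\hat\theta^\lambda$ has the correct signs if and only if $\operatorname{sign}(\theta_S^*+u_\lambda)=q$ and $\lambda$ lies in the interval
$$\mathcal I=\{\lambda\ge0:\ z_k^\top r\le\lambda D_k\text{ for all }k\}.$$

Let $\mathcal F$ be generated by $(A,\boldsymbol\varepsilon,A',\boldsymbol\varepsilon')$. Given $\mathcal F$, the vectors $\mathbf Z^\top r$ and $\mathbf Z^\top v$ are independent nondegenerate Gaussians. Also $D_{(j,1)}+D_{(j,-1)}=2$. So the numbers $\lambda_k=z_k^\top r/D_k$ are well defined, nonzero and distinct.

Half of the $z_k^\top r$ are positive, and only those constraints bound $\lambda$ from below. Therefore $0\notin\mathcal I$, and the events
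$$E_k=\{z_k^\top r>0,\ D_k>0,\ \lambda_k\in\mathcal I\}$$
partition $\{\mathcal I\ne\emptyset\}$. On $E_k$ we have $\lambda_k=\min\mathcal I$.

**The two cases.** Let $f(\lambda)$ be the value of $R_m$ at $(u,\eta)=(u_\lambda,0)$. It is a strictly convex quadratic. Given $A$ and $A'$, the slope $f'(0)$ is a nonzero linear form in $(\boldsymbol\varepsilon,\boldsymbol\varepsilon')$. Thus the event $T=\{f'(0)<0\}$ satisfies
$$\Pr(T\mid\text{all values of }X_{-p})=\tfrac12. \tag{4}$$

Define $h_\lambda=-\frac12AG^{-1}\nabla_uR_m(u_\lambda,0)$, so that $f'(\lambda)=2h_\lambda^\top v$. On $T^c$ this is positive for every $\lambda>0$. Define also $\zeta_k=\frac\omega2\,\partial_{\eta_j}R_m(u_{\lambda_k},0)$. Explicitly,
$$\zeta_k=0\quad(m=\infty),\qquad \zeta_k=-\tfrac\omega m\,\mathbf Z_j'^\top(\boldsymbol\varepsilon'-A'u_{\lambda_k})\quad(m<\infty).$$

**Lemma 8.** *Let $\lambda$ be a local minimizer of $R_m(\hat\theta^\lambda)$ at which the signs are $q$ on $S$ and zero on $N$. If $f'(\lambda)>0$, then some $E_k$ holds, $\lambda=\lambda_k$, and $h=h_{\lambda_k}$ satisfies*
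$$D_k\,(h^\top z_k+\zeta_k)\ \ge\ (h^\top v)\,\|\Pi^\perp z_k\|^2. \tag{5}$$
*This remains true if $q$ is replaced in all definitions by any vector in $\{\pm1\}^s$.*

On $E_k$, define $t>0$ and $\varphi\in(0,\pi/2)$ by
$$t\sin\varphi=\frac{z_k^\top r}{\tau_k\|r\|},\qquad t\cos\varphi=\frac{D_k}{\tau_k\|v\|}.$$
Put $x_k=a_k/(\tau_k\|v\|)$ and $\mu=x_k\cos\varphi$.

**Lemma 9.** *On $T^c\cap E_k$, inequality (5) is equivalent to*
$$t\,(\mu-t+g\cos\varphi)\ge\chi, \tag{6}$$
*where $t,g,\chi$ are conditionally independent given $\mathcal F$, $E_k$ and $\varphi$, with these laws:*

- *$t$ has density proportional to $t\,e^{-(t-\mu)^2/2}$ on $(0,\infty)$.*
- *$g$ is a centered Gaussian, possibly zero. If $m=\infty$, its standard deviation is at most $\|h\|\|v\|/(h^\top v)$.*
- *$\chi$ is chi-squared with $n-s-1$ degrees of freedom.*

Inequality (6) implies $t-\mu\le g\cos\varphi$. The density of $t-\mu$ relative to $\mathcal N(0,1)$ is proportional to the nondecreasing function $y\mapsto(y+\mu)_+$. So $t-\mu$ stochastically dominates a standard normal, and (6) has conditional probability at most $1/2$. Summing over $k$ gives
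$$\Pr(\mathcal S_m\mid\mathcal F)\le\big(\mathbf 1_T+\tfrac12\mathbf 1_{T^c}\big)\Pr(\mathcal I\ne\emptyset\mid\mathcal F). \tag{7}$$
Together with (4), this proves Theorem 1. $\square$

*Remark.* The proof needs only $Z$ to be Gaussian. It suffices that $X_S$, $Z$ and $\varepsilon$ be independent and centered, with densities and finite variances, and that $X_S$ or $\varepsilon$ be symmetric. Negating either of these negates $f'(0)$, so $\Pr(T)=1/2$ still holds.

## Appendix B. Proofs of Theorems 2 and 4

Here $m=\infty$ and $n\ge2s$. The singular values of an $n\times s$ standard Gaussian matrix lie within $\sqrt s+y$ of $\sqrt n$ with probability at least $1-2e^{-y^2/2}$ [2, Theorem II.13]. Let $\mathcal G$ be the event that the singular values of $A\Gamma_{SS}^{-1/2}$ lie in $[\sqrt n/5,\,2\sqrt n]$. Then $\Pr(\mathcal G^c)\le2e^{-cn}$.

Put $H=AG^{-1}\Gamma_{SS}G^{-1}A^\top$, so that $h_\lambda=H(\lambda v-\boldsymbol\varepsilon)$. On $\mathcal G$, the eigenvalues of $H$ on the column space of $A$ lie in $[1/(4n),\,25/n]$.

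### B.1 Proof of Theorem 2

Condition on a value of $A$ in $\mathcal G$.

Suppose first that $x_k<-1$ for some $k$. Given $\mathcal F$, the event $\{z_k^\top r>0,\ D_k<0\}$ has probability at least $\Phi(1)/2>1/3$, and it forces $\mathcal I=\emptyset$. By (4) and (7), $\Pr(\mathcal S_\infty\mid A)\le\frac34\cdot\frac23=\frac12$.

Now suppose $x_k\ge-1$ for all $k$. We have $a_{(j,1)}+a_{(j,-1)}=2$, $\tau_k^2\ge\lambda_{\min}(\Gamma)$ and $\|v\|^2=q^\top G^{-1}q\ge s/(4n\lambda_{\max}(\Gamma))$. Hence, for all $k$,
$$x_k\le1+\frac2{\tau_k\|v\|}\le M:=5\sqrt{\kappa n/s},$$
and in particular $\mu\le M$.

Let $e=Hv/\|Hv\|$ and $L=\|\Pi\boldsymbol\varepsilon\|/|e^\top\boldsymbol\varepsilon|\ge1$. On $T^c$ we have $h_\lambda^\top v=\lambda v^\top Hv+|v^\top H\boldsymbol\varepsilon|$. So for every $\lambda>0$,
$$\frac{\|h_\lambda\|\|v\|}{h_\lambda^\top v}\le\max\Big\{\frac{\|Hv\|\|v\|}{v^\top Hv},\ \frac{\|H\boldsymbol\varepsilon\|\|v\|}{|v^\top H\boldsymbol\varepsilon|}\Big\}\le100L.$$

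Consider the conditional law in Lemma 9. Integration by parts gives $\mathbb E[t(t-\mu)]=2$, so $\mathbb Et^2\le(M+\sqrt2)^2$. Stochastic domination gives $\mathbb E(\mu-t)_+^2\le1/2$. Since $t(\mu-t)_+\le M(\mu-t)_+$, inequality (6) implies
$$M(\mu-t)_++t|g|\ge\chi .$$
The left side has second moment at most $CM^2L^2$, and $\Pr(\chi<n/4)\le Ce^{-cn}$. Markov's inequality and summation over $k$ show that, on $T^c$,
$$\Pr(\mathcal S_\infty\mid\mathcal F)\le Ce^{-cn}+\min\{1,(CML/n)^2\}.$$

Given $A$, $L$ is distributed as $\|\xi\|/|\xi_1|$ with $\xi\sim\mathcal N(0,I_s)$. This is at most $1+\|\xi_{-1}\|/|\xi_1|$, and bounding the density of $\xi_1$ gives $\Pr(L\ge y\mid A)\le2\sqrt s/y$. Therefore, for any $\gamma>0$,
$$\mathbb E\big[\min\{1,\gamma^2L^2\}\mid A\big]=\int_0^12y\Pr(\gamma L\ge y\mid A)\,dy\le4\gamma\sqrt s.$$
It follows that
$$\Pr(\mathcal S_\infty\mid A)\le\tfrac12+Ce^{-cn}+CM\sqrt s/n\le\tfrac12+C\sqrt{\kappa/n}.$$
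Adding $\Pr(\mathcal G^c)$ completes the proof. $\square$

### B.2 Proof of Theorem 4

Let $\lambda$ be a local minimizer with support $S$. Define $u_\lambda$, $v$ and $f$ using its own sign vector. We claim that
$$\|u_\lambda\|_S\le\|G^{-1}A^\top\boldsymbol\varepsilon\|_S+\max_{j\in N}\frac{\|r\|\,\|G^{-1}A^\top\mathbf Z_j\|_S}{\|\Pi^\perp\mathbf Z_j\|}. \tag{8}$$
The right side does not depend on the sign vector.

If $f'(\lambda)\le0$, convexity gives $\|u_\lambda\|_S\le\|u_0\|_S$, and (8) follows. Otherwise Lemma 8 applies. Multiply (5) by $\lambda$ and use
$$
\begin{aligned}
\lambda D_k&=z_k^\top r\le\|\Pi^\perp z_k\|\,\|r\|,\\
h^\top z_k&\le\|u_\lambda\|_S\,\|G^{-1}A^\top z_k\|_S,\\
\lambda h^\top v&=u_\lambda^\top\Gamma_{SS}(u_\lambda-u_0)\ge\|u_\lambda\|_S\big(\|u_\lambda\|_S-\|u_0\|_S\big).
\end{aligned}
$$
This again gives (8).

Let $y=\rho\sqrt n/100$. By chi-squared tail bounds, a union bound and the assumption on $n\rho^2$, the following hold for all $j\in N$ with probability at least $1-Ce^{-cn\rho^2}$:
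$$\mathcal G,\qquad \|\Pi\boldsymbol\varepsilon\|\le\sigma y,\qquad \|r\|\le2\sigma\sqrt n,\qquad \|\Pi\mathbf Z_j\|^2\le\Lambda_{jj}y^2,\qquad \|\Pi^\perp\mathbf Z_j\|^2\ge\Lambda_{jj}n/4.$$
On $\mathcal G$ we have $\|G^{-1}A^\top w\|_S\le5\|\Pi w\|/\sqrt n$ for every $w$. So (8) gives $\|u_\lambda\|_S\le25\sigma y/\sqrt n=\sigma\rho/4$.

Let $\rho_i$ be the partial correlation of $X_p$ and $X_i$ given the other neighbors. A wrong sign at $i\in S$ would imply
$$\|u_\lambda\|_S\ge\frac{|\theta_i^*|}{\sqrt{(\Gamma_{SS}^{-1})_{ii}}}=\frac{\sigma|\rho_i|}{\sqrt{1-\rho_i^2}}\ge\sigma\rho .$$
So on the event above, a correct support implies correct signs, and Theorems 1 and 2 apply.

If $s=1$, an estimate with support $S$ and the wrong sign has larger risk than the zero vector, which lies on the path. The oracle never selects it, so Theorem 1 applies directly. $\square$

## Appendix C. Proofs of Theorems 3, 5, 6 and 7

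All the examples use one limiting regime. Fix $p$, $\theta^*$, $\Gamma_{SS}$, a matrix $\Lambda^0\succ0$ and a vector $b$ with $\|b\|_\infty<1$. Let $n\to\infty$, with $B$ bounded, $B^\top q=b$, and
$$\Lambda=\nu^2\Lambda^0,\qquad \nu\to0,\qquad \sigma\le1,\qquad\text{either }B=0\text{ or }\sigma=o(\nu\sqrt n).$$
Define
$$U=\frac{\sqrt n\,u_0}\sigma,\qquad V=\frac{A^\top\mathbf Z}{\nu\sqrt n},\qquad W=\frac{\mathbf Z^\top r}{\nu\sigma\sqrt n}.$$
By the central limit theorem, these converge jointly to independent centered Gaussians with covariances $\Gamma_{SS}^{-1}$, $\Gamma_{SS}\otimes\Lambda^0$ and $\Lambda^0$. Let $(J,\omega)$ maximize $\omega W_j/(1-\omega b_j)$ over $N\times\{\pm1\}$, and let $V_J$ be column $J$ of $V$.

**Lemma 10.** *The following hold outside an event of vanishing probability.*

*(a) If $\nu\sqrt n\to\alpha<\infty$, then $\mathcal S_*$ occurs if and only if*
$$q^\top U>0\qquad\text{or}\qquad(1-\omega b_J)\,\omega\,U^\top V_J<\alpha\,\Lambda^0_{JJ}\,q^\top U .$$

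*(b) If $s=1$ and $q=1$, then $\omega b_J>0$ implies that the minimizer of $\|\hat\theta^\lambda-\theta^*\|_2$ has the correct signs.*

When $s=1$, $q=1$ and $\alpha=0$, the condition in (a) reduces to
$$U>0\qquad\text{or}\qquad\omega V_J>0. \tag{9}$$

### C.1 Proof of Theorem 3

Apply Lemma 10(a) with $B=0$, $\Lambda^0=I$ and $\nu=\kappa^{-1/2}$. In the limit, $\omega U^\top V_J$ is $\mathcal N(0,\|U\|^2)$ given $U$, and $q^\top U/\|U\|$ is distributed as $\sqrt s\,O_1$. This gives the formula.

For unit variances, take instead $\sigma=\nu=1/n$, and let every column of $B$ equal $\sqrt{(1-\nu^2)/2}\,(1,-1,0,\dots,0)^\top$. Then $b=0$ and $\alpha=0$, so the limit is $3/4$. $\square$

### C.2 Proof of Theorem 5

A graph that is neither empty nor complete has a node with a neighbor and a non-neighbor. Theorem 1 at that node gives the bound.

For optimality, let $X_1,X_2$ have unit variances and correlation $\gamma>0$. Let $X_3\sim\mathcal N(0,n^{-2})$ be independent of them. The oracle at node 3 returns zero, which is correct.

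By (9), node $i\in\{1,2\}$ succeeds asymptotically when $U^{(i)}>0$ or $W^{(i)}V^{(i)}>0$. These six variables have a joint Gaussian limit whose covariance is continuous in $\gamma$. At $\gamma=0$ that limit satisfies $U^{(1)}=U^{(2)}$, $V^{(1)}=W^{(2)}$ and $W^{(1)}=V^{(2)}$, so the two events coincide. Letting $n\to\infty$ and then $\gamma\to0$ gives $3/4$. $\square$

### C.3 Proof of Theorem 6

**Upper bound.** List the nontrivial nodes in order. Let $T_i$ and $\mathcal S^{(i)}$ be the events $T$ and $\mathcal S_*$ for the $i$th of them. Both are determined by the columns up to that node.

By (4), $T_i$ has probability $1/2$ given all earlier columns. By (7), $\Pr(\mathcal S^{(i)}\cap T_i^c)\le1/4$. Splitting according to the last $i$ at which $T_i$ fails,
$$\Pr\Big(\bigcap_i\mathcal S^{(i)}\Big)\le2^{-d}+\sum_{i=1}^d\tfrac14\,2^{-(d-i)}=\tfrac12+2^{-d-1}.$$

**Optimality.** Fix $K\ge1$ and $\gamma>0$, and put $\nu=1/n$. With $X_1,\xi_0,\dots,\xi_K,e_1,\dots,e_d$ independent standard normals, define
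$$X_{1+l}=\tfrac12X_1+\nu(\xi_0+\gamma\xi_l)\quad(1\le l\le K),\qquad X_{1+K+i}=\tfrac12X_1+\nu e_i\quad(1\le i\le d).$$

Node $1+l$ has coefficient $\gamma^2/(2(l-1+\gamma^2))$ on $X_1$ and $1/(l-1+\gamma^2)$ on each other predecessor. These are positive and do not depend on $n$, so all its predecessors are parents. Its oracle has excess risk at most that of least squares, which is $O_P(\nu^2/n)$. The covariance of its predecessors has smallest eigenvalue at least a constant times $\nu^2$. Hence its coefficient errors are $O_P(n^{-1/2})$, and its signs are correct with probability tending to one.

The last $d$ nodes are nontrivial. Condition (9) applies to each, with all $b_j=1/2$. The normalized sample inner products of distinct members of our normal family converge to independent standard normals, which we denote by $[\cdot,\cdot]$. In the limit,
$$U^{(i)}=[X_1,e_i],\qquad V_{1+l}=[X_1,\xi_0]+\gamma[X_1,\xi_l],\qquad W^{(i)}_{1+l}=[e_i,\xi_0]+\gamma[e_i,\xi_l].$$
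The remaining entries of $W^{(i)}$ are $[e_i,e_{i'}]$ for $i'<i$.

As $K\to\infty$, the largest score $\omega W^{(i)}_j/(1-\omega/2)$ is asymptotic to $2\gamma\sqrt{2\log K}$ for $\omega=1$, and to a third of this for $\omega=-1$. So, with probability tending to one, $\omega_i=1$ and $2\le J_i\le K+1$ for every $i$.

The indices $J_i$ are independent of all the variables $[X_1,\cdot]$. Hence $V_{J_i}=[X_1,\xi_0]+O_P(\gamma)$. Letting $\gamma\to0$ last, the probability that all nodes succeed tends to
$$\Pr\big([X_1,\xi_0]>0\ \text{ or all }U^{(i)}>0\big)=\tfrac12+2^{-d-1}.\qquad\square$$

### C.4 Proof of Theorem 7

(a) Let $X_1,\xi_2,\dots,\xi_{p-1},\varepsilon$ be independent standard normals. Put $X_j=\frac12X_1+n^{-1/4}\xi_j$ for $1<j<p$, and $X_p=p^{-1/2}X_1+\varepsilon$. By Lemma 10(b), the lower limit of the success probability as $n\to\infty$ is at least
$$\Pr\big(2\max_jW_j>\tfrac23\max_j(-W_j)\big),\qquad W\sim\mathcal N(0,I_{p-2}).$$
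This tends to one as $p\to\infty$.

(b) Let $\Gamma_n$ be the covariance of $X_{-p}$ in (a). For large $n$ its trace is less than $p$, so $\Gamma_n/p\prec I$. Draw the covariates from
$$(1-n^{-2})\,\mathcal N(0,\Gamma_n/p)+n^{-2}\,\mathcal N\big(0,\ n^2[I-(1-n^{-2})\Gamma_n/p]\big).$$
This law has covariance $I$, so the excess risk is $\|\theta-\theta^*\|_2^2$. With probability at least $1-1/n$, all rows come from the first component. Given this event, multiplying the covariates by $\sqrt p$ produces the model in (a), and only rescales the path and the criterion. $\square$

## Appendix D. Omitted proofs

### D.1 Proof of Lemma 8

We have $\lambda\in\mathcal I$, so some $E_k$ holds. If $\lambda>\lambda_k$, slightly smaller penalties give the same signs and a smaller value of $f$. Hence $\lambda=\lambda_k$.

At the penalty $\lambda_k-\delta$, set
$$\eta_j=\omega\,\delta\,D_k/\|\Pi^\perp z_k\|^2,$$
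set the other entries of $\eta$ to zero, and define $u$ by (2). Constraint $k$ in (3) holds with equality. The other constraints are strict at $\delta=0$, because the $\lambda_l$ are distinct. So for small $\delta>0$ they still hold, the signs on $S$ are unchanged, and this point is the Lasso solution.

Along this segment, the derivative of $R_m$ at $\delta=0$ is
$$-2h^\top v+2(h^\top z_k+\zeta_k)\,D_k/\|\Pi^\perp z_k\|^2 .$$
It must be nonnegative, which is (5). The argument never used that $q$ is the true sign vector. $\square$

### D.2 Proof of Lemma 9

Condition on $\mathcal F$. The coordinates
$$w=\frac{z_k^\top r}{\tau_k\|r\|},\qquad x=\frac{z_k^\top v}{\tau_k\|v\|}$$
are independent standard normals. They are also independent of the component $z^\circ$ of $z_k$ orthogonal to $r$ and $v$.

The conditions $z_k^\top r>0$ and $D_k>0$ define the quadrant $\{w>0,\ x<x_k\}$. There $w=t\sin\varphi$ and $x=x_k-t\cos\varphi$. The Jacobian is $t$, and
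$$w^2+x^2=(t-\mu)^2+x_k^2\sin^2\varphi .$$
So, given $\varphi$, the radius $t$ has the stated density. Moreover, $\lambda_k=\|r\|\tan\varphi/\|v\|$ depends only on $\varphi$.

We next show that conditioning on $\lambda_k\in\mathcal I$ does not change this law. Write $z_l=\gamma_lz_k+\tilde z_l$, with deterministic $\gamma_l$ and with the family $(\tilde z_l)$ independent of $z_k$. Since $z_k^\top(r+\lambda_kv)=\lambda_ka_k$, the event $\lambda_k\in\mathcal I$ reads
$$\gamma_l\lambda_ka_k+\tilde z_l^\top(r+\lambda_kv)\le\lambda_ka_l\qquad\text{for all }l .$$
It involves only $\varphi$ and $(\tilde z_l)$. Thus, given $E_k$ and $\varphi$, the variables $t$, $z^\circ$ and $\mathbf Z'$ remain independent and keep their laws.

Let $h^\circ$ be the component of $h$ orthogonal to $v$. It lies in the column space of $A$ and is determined by $\mathcal F$ and $\varphi$. Define
$$g=\frac{\|v\|\,(h^{\circ\top}z^\circ+\zeta_k)}{\tau_k\,h^\top v},\qquad \chi=\frac{\|\Pi^\perp z^\circ\|^2}{\tau_k^2}.$$
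Then $g$ is a linear form in $(\Pi z^\circ,\mathbf Z')$, while $\chi$ depends only on $\Pi^\perp z^\circ$. This gives their independence and the stated laws. Finally,
$$h^\top z_k+\zeta_k=\frac{\tau_k\,h^\top v}{\|v\|}(x+g),\qquad \|\Pi^\perp z_k\|^2=\tau_k^2(t^2\sin^2\varphi+\chi).$$
Dividing (5) by $\tau_k^2h^\top v>0$ yields
$$t\cos\varphi\,(x_k-t\cos\varphi+g)\ge t^2\sin^2\varphi+\chi,$$
which is (6). $\square$

### D.3 Proof of Lemma 10

All assertions below hold with probability tending to one. The $O_P$ and $o_P$ terms are uniform over the stated ranges of $\lambda$.

**The entering variable.** We have
$$\bar G:=G/n\to\Gamma_{SS},\qquad \mathbf Z^\top\Pi^\perp\mathbf Z/(\nu^2n)\to\Lambda^0,\qquad D_l\to a_l>0 .$$
The limiting scores $\omega W_j/(1-\omega b_j)$ are distinct. Hence $\mathcal I=[\lambda_k,\infty)$ with $k=(J,\omega)$, and $\lambda_k=O_P(\nu\sigma\sqrt n)$.

**The path for $\lambda\le n^{3/4}$.** System (3) characterizes the minimizer of the strictly convex function
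$$\tfrac12\|r-\Pi^\perp\mathbf Z\eta\|^2+\lambda\sum_{j\in N}\big(D_{(j,1)}(\eta_j)_++D_{(j,-1)}(-\eta_j)_+\big).$$
Comparison with $\eta=0$ gives $\|\Pi^\perp\mathbf Z\eta\|^2\le2r^\top\mathbf Z\eta$. Therefore $y:=\nu\sqrt n\,\eta/\sigma=O_P(1)$. By (2),
$$\bar u:=\frac{\sqrt n\,u}\sigma=U-\frac\lambda{\sigma\sqrt n}\bar G^{-1}q-\frac1{\sqrt n}\bar G^{-1}Vy. \tag{10}$$
So $u$ and $B\eta$ are $o_P(1)$. The signs on $S$ are then $q$, and this point is the Lasso solution.

**Larger penalties are not optimal.** Let $\lambda>n^{3/4}$ and $\Delta=\hat\theta^\lambda-\theta^*$. Either $\hat\theta^\lambda=0$, or the optimality condition at an active coordinate gives
$$\lambda\le O_P(\sqrt n)+O_P(n)\,(\Delta^\top\Gamma\Delta)^{1/2}.$$
In both cases $n\Delta^\top\Gamma\Delta\to\infty$. Since $\Gamma$ is bounded, $n\|\Delta\|^2\to\infty$ as well. Both quantities are $O_P(1)$ at $\lambda_k$.

**Below the knot.** Write $\lambda=(1-\delta)\lambda_k$ with $0\le\delta\le1$. Constraint $k$ in (3) gives $z_k^\top\Pi^\perp\mathbf Z\eta\ge\delta\,z_k^\top r$, so
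$$\delta\le O_P(1)\,\|y\|. \tag{11}$$
On the segment constructed in Appendix D.1, the only nonzero entry of $y$ is
$$y_J=\delta\,W_J/(\Lambda^0_{JJ}+o_P(1)).$$
Every other constraint in (3) has slack of order $\nu\sigma\sqrt n$ at $\delta=0$, and changes by $O_P(\delta\nu\sigma\sqrt n)$ along the segment. So for any deterministic $\delta_n\to0$, the path follows that segment for $\delta\le\delta_n$.

**Part (a).** The rescaled excess risk is $F=\|\bar u\|_S^2+y^\top\Lambda^0y$. Here $\nu=O(n^{-1/2})$, so (10) and (11) give, for $\lambda\le\lambda_k$,
$$F(\lambda)-F(\lambda_k)\ge y^\top\Lambda^0y-O_P(n^{-1/2})\|y\|. \tag{12}$$
The right side is at least $-O_P(1/n)$. By (11), it is positive when $\delta\ge n^{-1/4}$.

Suppose $q^\top U>0$. The minimum of $F$ on $[\lambda_k,n^{3/4}]$ lies below $F(\lambda_k)$ by $(q^\top U)^2/(q^\top\Gamma_{SS}^{-1}q)+o_P(1)$. By (12) it is the global minimum, and the signs there are correct.

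Suppose $q^\top U<0$. Then $F$ increases on $[\lambda_k,n^{3/4}]$, so the oracle succeeds exactly when $\lambda_*=\lambda_k$. By (12), only $\delta\le n^{-1/4}$ needs to be considered, and there $F$ is convex in $\delta$. Its derivative at $\delta=0$ has the sign of
$$D_kh^\top z_k-(h^\top v)\|\Pi^\perp z_k\|^2=\frac{\sigma\nu}n\Big[\alpha\Lambda^0_{JJ}\,q^\top U-(1-\omega b_J)\,\omega\,U^\top V_J+o_P(1)\Big].$$
The bracket has an almost surely nonzero limit. The knot is the global minimizer when the bracket is positive, and is not when it is negative. This proves (a).

**Part (b).** The rescaled criterion is $(\bar u-b^\top y/\nu)^2+\|y\|^2/\nu^2$. If $U>0$, then by (10) the path passes through $\theta^*$ itself.

If $U<0$, the criterion increases on $[\lambda_k,n^{3/4}]$. By (11) it tends to infinity for $\delta\ge\sqrt\nu$. For $\delta\le\sqrt\nu$ the path is on the segment above. There $\bar u$ starts negative and changes at rate $o_P(1)$. Meanwhile $b^\top y/\nu$ increases at a rate tending to infinity, because $b_JW_J=\omega b_J|W_J|>0$. Both terms of the criterion therefore increase with $\delta$, and $\lambda_k$ is the unique minimizer. $\square$
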